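# The Efficiency of Logistic Regression as a Ratio of Two Sums of Squares

Claude

*Autonomous unpublished manuscript*

Two distinct multivariate normal populations have the same nonsingular covariance matrix, and a classification rule is estimated from a labeled random sample of their mixture. For fixed dimension and increasing sample size, Efron found the efficiency of logistic regression relative to normal discrimination, measured by expected excess error rate. This article gives a short, self-contained proof of his theorem, for every dimension and all positive prior probabilities. The leading coefficient of either excess error is a sum of squares over an orthogonal basis of scores, and both bases can be written down by inspection. No matrix is inverted, and the covariance matrices of the estimated coefficients are not needed. The convergence of expectations, which the original article does not demonstrate, is proved for both procedures at once.

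## 1. INTRODUCTION AND SUMMARY

Let a label $y$ and a $p$-vector $x$ have the joint distribution

$$
\operatorname{prob}\{y=i\}=\pi_i,\qquad x\mid y=i\ \sim\ \mathcal N_p(\mu_i,\Sigma),\qquad i=0,1. \tag{1.1}
$$

Throughout, $p\ge1$ and the parameters are fixed, $\pi_0,\pi_1>0$, $\Sigma$ is positive definite, and $\mu_0\ne\mu_1$. Write

$$
\Delta=[(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)]^{1/2},\quad
\lambda=\log(\pi_1/\pi_0),\quad \tau=-\lambda/\Delta,\quad v=\pi_0\pi_1 .
$$

Let $\pi_i(x)=\operatorname{prob}\{y=i\mid x\}$. The log odds $\lambda(x)=\log[\pi_1(x)/\pi_0(x)]$ is affine in $x$, and the Bayes rule chooses population 1 when it is positive. The *regret* of a rule is its probability of misclassification minus that of the Bayes rule.

Given $n$ independent pairs from (1.1), *normal discrimination* estimates $\lambda(x)$ by maximizing the joint likelihood. *Logistic regression* maximizes the conditional likelihood of the labels over all affine log odds. Each then classifies by the sign of its estimate. On samples with no unique maximizer, any rule may be used. Call the two regrets $\hat R_n$ and $\bar R_n$, respectively.

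With $\varphi$ and $\Phi$ the standard normal density and distribution function, define

$$
A_i=\int_{-\infty}^{\infty}\frac{e^{-\Delta^2/8}\,t^i\varphi(t)}{\pi_1e^{\Delta t/2}+\pi_0e^{-\Delta t/2}}\,dt\quad(i=0,1,2),\qquad m=A_1/A_0 . \tag{1.2}
$$

The result to be proved is Theorem 2 of Efron [3], which amounts to

$$
\mathrm{Eff}_p\equiv\lim_{n\to\infty}\frac{E\hat R_n}{E\bar R_n}
=\frac{Q_1+(p-1)Q_2}{Q_3+(p-1)Q_4}, \tag{1.3}
$$

where

$$
\begin{aligned}
Q_2&=1+v\Delta^2, &\qquad Q_1&=Q_2+[\tau+(\pi_1-\pi_0)\Delta/2]^2+2v\Delta^2\tau^2,\\
Q_4&=1/A_0, & Q_3&=Q_4+(\tau-m)^2/(A_2-m^2A_0).
\end{aligned} \tag{1.4}
$$

The proof rests on one observation. Multiply the density of $(y,x)$ by $e^{f(y,x)}$ and renormalize, either overall or separately at each $x$. The log odds then changes by exactly the *jump*

$$
Jf(x)=f(1,x)-f(0,x). \tag{1.5}
$$

Each procedure fits such an $f$ from a linear space of scores. In an orthonormal basis of that space the information matrix is the identity. The expected regret is therefore asymptotically proportional to the sum of the squared jumps of the basis functions, averaged over the Bayes boundary. Section 2 proves this. Section 3 lists the jumps in a table, from which (1.4) is read off.

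Efron's derivation expands the error rate in an angle and an intercept, and then expands these in the discriminant coefficients. For normal discrimination it takes the joint limit law of the estimated prior, means and inverse covariance matrix, and carries it through a Jacobian of matrix derivatives. For logistic regression it inverts an information matrix. None of these steps occurs in the proof below, which does not even use the central limit theorem. Its only limit argument, the proof of Theorem 1, also supplies the convergence of expectations that is taken for granted in [3].

Several ingredients come from earlier work. The reduction (2.1) and the integrals (1.2) are Efron's, and Lemma 1 is a form of his error expansion, with a one-dimensional proof. Expressing the regret as an integral over the Bayes boundary is due to O'Neill [8]; see [9] for many classes. Ahfock and McLachlan [1] use the expansion as a trace of a Hessian times a covariance matrix, assuming moment convergence and quoting Efron for normal discrimination. Lee and Wang [5] extend the comparison to other classifiers, and Ambergen and Schaafsma [2] give asymptotic variances of estimated posterior probabilities. Liang and Jordan [6] treat joint and conditional likelihoods in a common framework. Exponential families built on orthonormal functions go back to Neyman [7]. The contraction used for Theorem 1 is the usual proof of the inverse function theorem; compare Foutz [4]. What I have not found elsewhere is the evaluation of Efron's formula through the jumps of orthogonal scores.

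## 2. EXPECTED REGRET

An invertible affine change of $x$ maps each of the two models onto itself, and so carries maximum likelihood rules to maximum likelihood rules with the same regret. After centering, whitening and rotating, we may assume

$$
\Sigma=I,\qquad \mu_1=-\mu_0=(\Delta/2,0,\dots,0)^\top,\qquad \lambda(x)=\Delta(x_1-\tau). \tag{2.1}
$$

The coordinates $x_2,\dots,x_p$ are now independent standard normals, independent of $(y,x_1)$. Let $z=(\tau,x_2,\dots,x_p)^\top$ be the projection of $x$ on the Bayes boundary, and put

$$
\kappa=\pi_1\varphi(\tau-\Delta/2)/(2\Delta).
$$

*Lemma 1:* Let $h(x)=b_0+b_1x_1+\dots+b_px_p$. As $b=(b_0,\dots,b_p)\to0$, the rule that chooses population 1 when $\lambda(x)+h(x)>0$ has regret

$$
\kappa\,E\,h(z)^2+O(|b|^3). \tag{2.2}
$$

*Proof:* The rule "$x_1>t$" has error rate $g(t)=\pi_1\Phi(t-\Delta/2)+\pi_0\Phi(-t-\Delta/2)$, and

$$
g'(t)=\pi_1\varphi(t-\Delta/2)\,[1-e^{-\Delta(t-\tau)}].
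$$

Thus $g'(\tau)=0$ and $g''(\tau)=2\kappa\Delta^2$. Since $g'''$ is bounded,

$$
g(t)-g(\tau)=\kappa\Delta^2(t-\tau)^2+O(|t-\tau|^3)
$$

uniformly in $t$. Now $\lambda(x)+h(x)=(\Delta+b_1)(x_1-\tau)+h(z)$. Given $z$, and for $|b_1|<\Delta$, our rule is therefore "$x_1>t$" with $t-\tau=-h(z)/(\Delta+b_1)$. Substitute and average over $z$. ∎

Next we put the two models in the same form. Let $r=y-\pi_1(x)$, and define the *scores* of the two procedures to be

- for normal discrimination, the polynomials in $(y,x)$ of degree at most two and mean zero;
- for logistic regression, the functions $r\,a(x)$ with $a$ affine.

Every score has an affine jump, and $J(ra)=a$. For either procedure, let $f=(f_1,\dots,f_d)^\top$ be a basis of the scores with $Eff^\top=I$. Then the model is parametrized one-to-one by a vector $\theta$, with true value $0$, in such a way that the log likelihood ratio of one observation is

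$$
\theta^\top f(y,x)-\psi(\theta,x),\qquad
\psi(\theta,x)=\begin{cases}\log E\,e^{\theta^\top f}&\text{(normal)},\\[2pt] \log E(e^{\theta^\top f}\mid x)&\text{(logistic)},\end{cases} \tag{2.3}
$$

and the log odds is

$$
\lambda(x)+\theta^\top Jf(x). \tag{2.4}
$$

Indeed, (2.4) follows from (2.3) because $\psi$ does not involve $y$. In the logistic case, (2.4) runs once through all affine functions, as required. In the normal case, completing the square shows that the densities (1.1) are exactly the probability densities whose logarithms are polynomials of degree at most two in $(y,x)$. Here $\theta$ ranges over the open convex set on which the quadratic part in $x$ of the log density is negative definite.

The gradient of $\psi$ and its Hessian $H(\theta,x)$ are the mean and covariance of $f$ under $\theta$, conditional on $x$ in the logistic case. Hence $\psi$ is convex, and

$$
\nabla\psi(0,x)=0,\qquad EH(0,x)=I. \tag{2.5}
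$$

Also, for $\theta$ in a fixed ball about $0$,

$$
\|H(\theta,x)-H(0,x)\|\le M(x)\,|\theta| \tag{2.6}
$$

in operator norm. In the normal case $H$ is smooth and free of $x$, so $M$ can be constant. In the logistic case $H=w(\lambda(x)+\theta^\top Jf)\,(Jf)(Jf)^\top$, where $w(t)=e^t/(1+e^t)^2$ has $|w'|\le1$, so $M=|Jf|^3$ will do. In both cases $f$, $H(0,x)$ and $M(x)$ have moments of all orders.

*Theorem 1:* Let $R_n$ be the regret of either procedure, and let $f_1,\dots,f_d$ be any orthogonal basis of its scores under (2.1). Then

$$
\lim_{n\to\infty} nER_n=\kappa\sum_{j=1}^d\frac{E[Jf_j(z)]^2}{Ef_j^2}. \tag{2.7}
$$

*Proof:* Normalize the basis. By Lemma 1, the rule (2.4) has regret $\theta^\top B\theta+O(|\theta|^3)$, where $B=\kappa E[Jf(z)Jf(z)^\top]$. Let $S$ be the sample mean of $f$. Since $nESS^\top=I$, we have $nE(S^\top BS)=\operatorname{tr}B$, which is the right side of (2.7). So it suffices to show that the maximum likelihood estimate $\theta_n$ may be replaced by $S$.

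Put $K=EM+2$ and fix a small $\rho>0$, with $K\rho\le\frac12$. Using bars for sample means, let $G$ be the event

$$
|S|\le\rho/2,\qquad \|\bar H(0)-I\|\le\rho,\qquad \bar M\le EM+1 .
$$

A centered mean of $n$ iid variables with finite fourth moment has fourth moment $O(n^{-2})$. Therefore $E|S|^4=O(n^{-2})$ and, by Markov's inequality, $\operatorname{prob}(G^c)=O(n^{-2})$.

Let $L(\theta)$ be the sample mean of (2.3), and let $F(\theta)=\theta+\nabla L(\theta)$, so that $F(0)=S$. On $G$, (2.6) shows that the derivative $I-\bar H(\theta)$ of $F$ has norm at most $K\rho\le\frac12$ for $|\theta|\le\rho$. So $F$ is a contraction of this ball into itself. At its fixed point the concave function $L$ has zero gradient and negative definite Hessian. That point is thus the unique maximizer $\theta_n$. From $|\theta_n-S|=|F(\theta_n)-F(0)|\le K\rho|\theta_n|$ we get

$$
|\theta_n|\le2|S|\le\rho,\qquad |\theta_n-S|\le2K\rho|S|\qquad\text{on }G. \tag{2.8}
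$$

Consequently $|R_n-S^\top BS|\le C\rho|S|^2$ on $G$, with $C$ independent of $n$ and $\rho$. Off $G$, use $0\le R_n\le1$ to bound the same difference by $1+\|B\|(1+|S|^4)$, whose integral over $G^c$ is $O(n^{-2})$. As $nE|S|^2=d$,

$$
\limsup_{n\to\infty}|nER_n-\operatorname{tr}B|\le C\rho d .
$$

Let $\rho\to0$. ∎

## 3. REGRETS OF THE TWO PROCEDURES

It remains to choose the two bases.

*Lemma 2:* Under (2.1), let $s=y-\pi_1$ and $u=x-\mu_y$. An orthogonal basis of the normal discrimination scores is

$$
s,\qquad u_k,\qquad su_k,\qquad u_k^2-1\quad(1\le k\le p),\qquad u_ku_l\quad(1\le k<l\le p).
$$

*Proof:* The pair $(s,u)$ is an invertible affine function of $(y,x)$, and $s^2$ is affine in $s$. So these functions and the constant 1 span the polynomials of degree at most two. The variables $s,u_1,\dots,u_p$ are independent, and each of the systems $\{1,s\}$ and $\{1,u_k,u_k^2-1\}$ is orthogonal. Distinct products with one factor from each system are therefore orthogonal. ∎

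*Lemma 3:* Under (2.1), $E(r^2x_1^i)=vA_i$ for $i=0,1,2$, and an orthogonal basis of the logistic regression scores is

$$
r,\qquad r(x_1-m),\qquad rx_k\quad(2\le k\le p).
$$

*Proof:* The two population densities of $x_1$ are $\varphi_\pm(t)=e^{-\Delta^2/8}\varphi(t)e^{\pm\Delta t/2}$. Since $E(r^2\mid x)=\pi_0(x)\pi_1(x)$,

$$
E(r^2x_1^i)=\int t^i\,\frac{\pi_1\varphi_+(t)\,\pi_0\varphi_-(t)}{\pi_1\varphi_+(t)+\pi_0\varphi_-(t)}\,dt=vA_i .
$$

The first two functions are orthogonal because $m=A_1/A_0$. The other inner products vanish because each $x_k$ with $k\ge2$ has mean zero and is independent of $y$ and the remaining coordinates. ∎

Hold $x$ at $z$ and change $y$ from 0 to 1. Then $s$ moves from $-\pi_1$ to $\pi_0$, $u_1$ moves from $\tau+\Delta/2$ to $\tau-\Delta/2$, and $r$ increases by 1. For $k\ge2$, $u_k=z_k$ does not move, so basis functions involving only $u_2,\dots,u_p$ have zero jump. The table lists all the others. A row containing $k$ occurs once for each $k=2,\dots,p$.

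**Terms of the Sum (2.7), Multiplied by $v$**

| Procedure | Score $f$ | $Ef^2$ | Jump $Jf(z)$ | $vE[Jf(z)]^2/Ef^2$ |
|---|---|---|---|---|
| Normal | $s$ | $v$ | $1$ | $1$ |
| | $u_1$ | $1$ | $-\Delta$ | $v\Delta^2$ |
| | $su_1$ | $v$ | $\tau+(\pi_1-\pi_0)\Delta/2$ | $[\tau+(\pi_1-\pi_0)\Delta/2]^2$ |
| | $u_1^2-1$ | $2$ | $-2\Delta\tau$ | $2v\Delta^2\tau^2$ |
| | $su_k$ | $v$ | $z_k$ | $1$ |
| | $u_1u_k$ | $1$ | $-\Delta z_k$ | $v\Delta^2$ |
| Logistic | $r$ | $vA_0$ | $1$ | $1/A_0$ |
| | $r(x_1-m)$ | $v(A_2-m^2A_0)$ | $\tau-m$ | $(\tau-m)^2/(A_2-m^2A_0)$ |
| | $rx_k$ | $vA_0$ | $z_k$ | $1/A_0$ |

In the last column, rows 1–4 add to $Q_1$, rows 5–6 to $Q_2$, and rows 7–8 to $Q_3$, while row 9 is $Q_4$. Theorem 1 now gives Efron's theorem.

*Theorem 2:* Under (1.1), with $p\ge1$, $\pi_0,\pi_1>0$ and $\Delta>0$ fixed,

$$
nE\hat R_n\to\frac\kappa v\,[Q_1+(p-1)Q_2],\qquad
nE\bar R_n\to\frac\kappa v\,[Q_3+(p-1)Q_4]. \tag{3.1}
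$$

Hence (1.3) holds. Equivalently, with $\mathrm{Eff}_1=Q_1/Q_3$, $\mathrm{Eff}_\infty=Q_2/Q_4=(1+v\Delta^2)A_0$ and $q=Q_3/Q_4$,

$$
\mathrm{Eff}_p=\frac{q\,\mathrm{Eff}_1+(p-1)\,\mathrm{Eff}_\infty}{q+(p-1)}. \tag{3.2}
$$

To match the constants with those printed in [3, (3.19)], expand the squares in (1.4), using $4v+(\pi_1-\pi_0)^2=1$ and $\tau=-\lambda/\Delta$:

$$
Q_1=1+\frac{\Delta^2}4+(\pi_0-\pi_1)\lambda+(1+2v\Delta^2)\frac{\lambda^2}{\Delta^2},\qquad
Q_3=\frac{A_2+2A_1\lambda/\Delta+A_0\lambda^2/\Delta^2}{A_0A_2-A_1^2}.
$$

The quantity $\mathrm{Eff}_\infty$ is the ARE of [3, (1.10)].

*Corollary:* If $\pi_0=\pi_1=\frac12$, then $\mathrm{Eff}_p=(1+\Delta^2/4)A_0$ in every dimension.

*Proof:* Here $\tau=0$, and $m=0$ by symmetry. So (1.4) gives $Q_1=Q_2$ and $Q_3=Q_4$. ∎

## 4. ERRORS IN THE FITTED BOUNDARY

The same table gives the limit laws behind the other interpretations of $\mathrm{Eff}_1$ and $\mathrm{Eff}_\infty$ in [3]. Since $\rho$ is arbitrary in (2.8), $\sqrt n(\theta_n-S)\to0$ in probability. The central limit theorem then gives $\sqrt n\,\theta_n\to\mathcal N_d(0,I)$ in law.

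Write the error in the log odds as $h(x)=\theta_n^\top Jf(x)=b_0+b_1x_1+\dots+b_px_p$. On the Bayes boundary,

$$
h(z)=\xi+b_2z_2+\dots+b_pz_p,\qquad \xi=b_0+b_1\tau .
$$

By the table, $\xi,b_2,\dots,b_p$ are linear forms in disjoint sets of coordinates of $\theta_n$. Multiplied by $\sqrt n$, they therefore converge to independent centered normal variables. For normal discrimination the variances are $Q_1/v,Q_2/v,\dots,Q_2/v$.

In the coordinates (2.1), let the fitted boundary cross the first axis at $\tau+d\tau$, and let its normal make angle $d\alpha$ with that axis. Then

$$
d\tau=-\frac{\xi}{\Delta+b_1},\qquad \tan^2(d\alpha)=\frac{b_2^2+\dots+b_p^2}{(\Delta+b_1)^2}.
$$

Since $b\to0$ in probability, these identities and Lemma 1 give, in law,

$$
\sqrt n\,d\tau\to\mathcal N\Big(0,\frac{Q_1}{v\Delta^2}\Big),\qquad
n(d\alpha)^2\to\frac{Q_2}{v\Delta^2}\chi^2_{p-1},\qquad
n\hat R_n\to\frac\kappa v\,(Q_1\chi_1^2+Q_2\chi^2_{p-1}), \tag{4.1}
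$$

where the two chi-squared variables in the last limit are independent. For logistic regression, replace $Q_1,Q_2$ by $Q_3,Q_4$. Thus $\mathrm{Eff}_1$ is the ratio of the variances of the limit laws for the intercept. For $p\ge2$, $\mathrm{Eff}_\infty$ is the ratio of sample sizes at which the two procedures have the same limiting distribution of angular error.

## 5. A KNOWN CHANGE OF PRIOR PROBABILITIES

Suppose the training pairs follow (1.1), but future cases have positive prior probabilities $\tilde\pi_0,\tilde\pi_1$, and $c=\lambda-\log(\tilde\pi_1/\tilde\pi_0)$ is known. Both procedures now compare their estimated log odds with $c$, and regret is computed under the new priors.

Because $\lambda(x)-c=\Delta(x_1-\tilde\tau)$ with $\tilde\tau=(c-\lambda)/\Delta$, Lemma 1 applies with $\tilde\pi_1$ and $\tilde\tau$ in the definitions of $\kappa$ and $z$. The scores depend only on the training distribution, and the entries of the table are valid at any value of $\tau$. So (1.3) holds after the single substitution of $\tilde\tau$ for $\tau$ in (1.4). This is the modification of Theorem 2 stated in [3, Sec. 5]. Designs with fixed group sizes, which are also discussed there, lie outside that theorem and are not treated here.
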